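\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\Tr{\operatorname{Tr}}
\def\Err{\operatorname{Err}}

\title{Predictor--corrector mixing method for reduced Hartree--Fock eigenvalue problems, with size-independent iteration counts nearly linear in the inverse temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a mixing method is analyzed for the continuous reduced Hartree--Fock eigenvalue problem with unscreened Coulomb interaction in a three-dimensional periodic box. The data only need to obey uniform local bounds. Point nuclei and vacuum regions are allowed, and no spectral gap is assumed. Each step consists of one linear eigenvalue problem and one semilinear elliptic obstacle problem, both solved exactly. At temperature $0<T\le1$, starting from any neutral density that obeys the same bound as the data, the error in the dual free energy contracts by a factor $1-cT^2$ per step. The constant $c$ is independent of the size and geometry of the system, and the exponent $2$ is sharp for this method. An accelerated version reduces the error by a factor $\varepsilon$ in $O(T^{-1}\log(2/T)\log(2/\varepsilon))$ steps. As a consequence, the zero-temperature ground state energy is obtained to accuracy $\varepsilon$ per electron in $O(\varepsilon^{-1})$ steps, up to logarithms of $1/\varepsilon$ and of the volume per electron. The proofs rest on a two-sided inequality between the nonlinear response of the electron density and a pointwise predictor.
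\end{abstract}

\section{Introduction}
The nonlinear eigenvalue problems of electronic structure theory and semiconductor modelling are usually solved by the self-consistent field iteration. Every step requires the solution of a large linear eigenvalue problem, so the number of steps decides the cost. Here we study the reduced Hartree--Fock, or Schr\"odinger--Poisson, model. This is the Kohn--Sham model without exchange-correlation, and its energy is convex. It retains the long-range Coulomb interaction, which forces the parameter of simple mixing to be of order $L^{-2}$ for a metal of diameter $L$. This effect is called charge sloshing.

Our starting point is the work of Xu, Xie and Yue \cite{XXY} on convex models with one eigenfunction and a local nonlinearity. They regard the Lagrange multiplier and the eigenfunction as a single unknown, compute a Newton correction from a boundary value problem, and mix it with the previous iterate. Their convergence statement for the mixing step concerns a sufficiently small parameter, for which no lower bound is given. They suggest that the idea may lead to a theory of mixing for the self-consistent field iteration. For large systems, such a theory must say how the parameter depends on the size, the composition and the temperature of the system.

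Several results are available. Anderson mixing \cite{Anderson} was analyzed locally in \cite{TK}. Local analyses of self-consistent field and Newton iterations under a gap assumption can be found in \cite{CKL,LWB}. The optimal damping algorithm \cite{CLB} decreases the energy from any initial value, but comes with no size-independent rate. Kerker \cite{Kerker} introduced a preconditioner against charge sloshing in bulk metals, and Levitt \cite{Levitt} proved its local convergence for a small defect in a crystal at positive temperature. Cai and Lindsey \cite{CL} proved that a stochastic mirror descent method reaches accuracy $\varepsilon$ in about $\varepsilon^{-2}$ inexpensive steps. Their constants involve the row sums of the interaction matrix, which grow with the box for the Coulomb kernel.

Kerker's preconditioner is not suited to systems that combine metals, insulators and vacuum. For these, Lin and Yang \cite{LY} proposed an elliptic preconditioner, and Herbst and Levitt \cite{HL} built one from the local density of states. A nonlinear form of the latter idea had been introduced in device simulation by Trellakis et al.\ \cite{TGPR}; see also \cite{ALRGW}. It predicts the new density at a point by shifting all eigenvalues by the change of the potential at that point. These methods are supported by physical arguments and computations. We know of no earlier proof that they converge uniformly for inhomogeneous systems.

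In this paper, the predictor of \cite{TGPR} takes the place of the Newton linearization in \cite{XXY}. We prove that, after a rescaling, it bounds the true nonlinear response from both sides. The error is at most $CT^{-2}$ times the Dirichlet integral of the perturbation, so it can be absorbed by the Coulomb energy. This leads to a mixing method with the global contraction factor $1-cT^2$ for $0<T\le1$, and to an accelerated method that needs $O(T^{-1}\log(2/T))$ steps per digit. The constants depend only on a local bound for the nuclear charge, the external potential and the initial density. Since the dependence on $T$ is polynomial, the method also approximates zero-temperature ground states without any gap assumption. All results concern the continuous periodic problem with exactly solved subproblems.

Section 2 introduces the model and two a priori estimates. Section 3 proves the inequality for the predictor. The mixing method is analyzed in Section 4, and its acceleration and the zero-temperature problem in Section 5. Section 6 gives an example showing that the rate of Section 4 is sharp. The last section contains concluding remarks.

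\section{Preliminaries of the reduced Hartree--Fock eigenvalue problem}
Let $\Omega=(\R/L\mathbb Z)^3$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of the real space $L^2(\Omega)$, and $\|v\|_s=\|(1-\Delta)^{s/2}v\|_0$. We fix $Z\ge1$ and make the following assumptions throughout:
\begin{itemize}
\item $L\ge4$ and $0<T\le1$;
\item the external potential satisfies $\|V\|_{L^2(B)}\le Z$ for every unit ball $B$;
\item the background charge satisfies $0\le m\le Z$ and $N:=\int_\Omega m>0$.
\end{itemize}
The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $Z$.

Point nuclei with a bounded total charge in each unit ball are included. Indeed, spread each nucleus uniformly over a unit ball to obtain $m$, and put the difference of the two nuclear potentials into $V$. By Newton's theorem, each nucleus contributes to $V$ a square integrable function supported in that ball.

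For $\phi\in L^2(\Omega)$, let $(\lambda_i,u_i)$ be the orthonormal eigenpairs of $H_\phi=-\Delta+V+\phi$. Put $f(t)=(1+e^{t/T})^{-1}$, and define the output and input densities by
\[
\rho[\phi]=\sum_i f(\lambda_i)u_i^2,\qquad n[\phi]=m-\Delta\phi .
\]
The nonlinear eigenvalue problem is
\begin{equation}\label{rhf}
(-\Delta+V+\phi)u_i=\lambda_iu_i,\qquad -\Delta\phi=\sum_i f(\lambda_i)u_i^2-m .
\end{equation}
The mean value of $-\phi$ is the Fermi level, that is, the multiplier of the constraint $\int_\Omega\rho[\phi]=N$. As in \cite{XXY}, the multiplier is thus part of the unknown. The dual free energy is $\Psi=Q+F$, where
\[
Q(\phi)=\tfrac12\|\nabla\phi\|_0^2+(m,\phi),\qquad F(\phi)=T\sum_i\log(1+e^{-\lambda_i/T}).
\]

We use the following known facts; see \cite{Nier} and \cite[Section 4]{Levitt}. The map $\phi\mapsto\rho[\phi]$ is continuously differentiable on $L^2(\Omega)$. The functional $F$ is convex, with gradient $-\rho[\phi]$. Problem \eqref{rhf} has a unique solution $\phi^*\in H^2(\Omega)$. It follows that
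\begin{equation}\label{err}
\Err(\phi):=\Psi(\phi)-\Psi(\phi^*)\ge\tfrac12\|\nabla(\phi-\phi^*)\|_0^2,\qquad\forall\phi\in H^1(\Omega).
\end{equation}
The right-hand side is the Coulomb energy of the density error $n[\phi]-\rho[\phi^*]$.

\begin{lemma}\label{lower}
There exists $M\ge1$, depending only on $Z$, such that $\phi^*>-M$.
\end{lemma}
\begin{proof}
The function $\phi^*$ is continuous. After a translation, it attains its minimum $-a$ at the origin. Put $y=\phi^*+a\ge0$ and $\rho=\rho[\phi^*]$. For $0<t\le2$, Green's formula on the ball $B_t$ gives
\[
0\le\frac1{4\pi t^2}\int_{\partial B_t}y=\frac1{4\pi}\int_{B_t}\Big(\frac1{|x|}-\frac1t\Big)(m-\rho)\le\frac{Zt^2}6 .
\]
Hence $\int_{B_1}y\lesssim1$, and the case $t=2$ yields $\int_{B_1}\rho\le17Z$.

Fix an integer $J>68Z$ and orthonormal functions $v_1,\dots,v_J\in C_c^\infty(B_1)$. Sobolev's inequality on unit balls gives $-\Delta+V\ge-C_1$ with $C_1=C_1(Z)\ge0$. Therefore $H_{\phi^*}+a+C_1\ge0$, and
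\[
((H_{\phi^*}+a+C_1)v_k,v_k)=\|\nabla v_k\|_0^2+\int_{B_1}(V+y+C_1)v_k^2\le C_2
\]
with $C_2=C_2(Z)\ge1$. Suppose that $a\ge2C_2$. By Markov's inequality, the spectral measure of $H_{\phi^*}$ in the state $v_k$ gives mass at least $1/2$ to $(-\infty,0]$, where $f\ge1/2$. Thus
\[
\int_{B_1}\rho\ge\sum_k(f(H_{\phi^*})v_k,v_k)\ge J/4>17Z,
\]
a contradiction. We may take $M=2C_2$.
\end{proof}

We shall not need any upper bound for the potential. Instead, the next lemma shows that the heat kernel is small wherever the potential is large.

\begin{lemma}\label{heat}
There exist $\sigma\in(0,1/2]$ and $P\ge Z$, depending only on $Z$, such that $k_\phi=\sum_ie^{-\sigma\lambda_i}u_i^2$ has the following properties.
\begin{enumerate}
\item If $\phi$ is bounded and $\phi\ge-M-1$, then $\rho[\phi]\le k_\phi\le P$.
\item If $\phi\ge-M$ and $|\Delta\phi|\le P$, then $k_\phi\le Pe^{-\sigma(\phi+M)/2}$.
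\end{enumerate}
\end{lemma}
\begin{proof}
Put $t=\sigma/2$, and let $b_s$ be the Brownian motion on $\Omega$ with generator $\Delta$. The assumption on $V$ gives $\sup_x\mathbb E_x\int_0^t|V(b_s)|\,ds\lesssim t^{1/4}$. For small $\sigma$, Khasminskii's lemma \cite{Simon} therefore gives $\mathbb E_x\exp(4\int_0^t|V(b_s)|\,ds)\le2$. We also have $\mathbb E_xv(b_t)^2\le Ct^{-3/2}\|v\|_0^2$. The Feynman--Kac formula and H\"older's inequality imply
\begin{equation}\label{fk}
k_\phi(x)=\sup_{\|v\|_0=1}|e^{-tH_\phi}v(x)|^2\le C_0\sigma^{-3/2}\Big(\mathbb E_xe^{-4\int_0^t\phi(b_s)ds}\Big)^{1/2},
\end{equation}
where $C_0$ is an absolute constant. Set $P=3C_0\sigma^{-3/2}$, and decrease $\sigma$ until
\[
\sigma(M+1)\le1,\qquad P\ge Z,\qquad 9P\sigma^2\le1 .
\]
Since $f(s)\le\min(1,e^{-s/T})\le e^{-\sigma s}$, the first claim follows from \eqref{fk}.

For the second claim, put $Y=\phi+M\ge0$. We need the Glaeser-type inequality (cf.\ \cite{LN})
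\begin{equation}\label{glaeser}
|\nabla Y|^2\le18PY .
\end{equation}
To prove it, extend $Y$ periodically, and let $h\ge0$ be harmonic in the ball of center $x$ and radius $a$, with boundary values $Y$. Then $h(x)\le Y(x)+Pa^2/6$ and $|\nabla h(x)|\le3h(x)/a$. Green's representation gives $|\nabla(Y-h)(x)|\le Pa$. Hence $|\nabla Y(x)|\le3Y(x)/a+3Pa/2$, and minimizing over $a>0$ proves \eqref{glaeser}.

For $0\le s\le t$, the function $U=\exp(-2sY+Ps^2)$ now satisfies
\[
(\partial_s-\Delta+4Y)U=\big(2Y+2s(P+\Delta Y)-4s^2|\nabla Y|^2\big)U\ge(2-72Ps^2)YU\ge0 .
\]
By the maximum principle, $\mathbb E_x\exp(-4\int_0^tY(b_s)\,ds)\le U(t,x)$. We insert this into \eqref{fk} and use $e^{\sigma M+Pt^2/2}\le3$.
\end{proof}

The iterates will lie in the convex set
\[
\cA=\{\phi\in H^2(\Omega):\ \phi\ge-M,\ \ 0\le n[\phi]\le P\}.
\]
Its elements satisfy $|\Delta\phi|\le P$, so they belong to $W^{2,p}(\Omega)$ for all $p<\infty$ and are Lipschitz. The two lemmas show that $\phi^*\in\cA$. Every density with values in $[0,Z]$ and integral $N$ equals $n[\phi]$ for some $\phi\in\cA$, because a large constant may be added to $\phi$. In particular, $\cA$ contains all nonnegative constants.

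\section{Local predictor for the nonlinear eigenvalue problem}
Following \cite{TGPR}, we define from the eigenpairs of $H_\phi$ the function
\[
r_\phi(x,s)=\sum_if(\lambda_i+s)u_i(x)^2,\qquad s\in\R .
\]
It is strictly decreasing in $s$. We write $r_\phi(w)$ for $x\mapsto r_\phi(x,w(x))$. This is the prediction of $\rho[\phi+w]$, and it is exact when $w$ is constant. By Lemma \ref{heat},
\begin{equation}\label{rbound}
0\le r_\phi(x,s)\le P\qquad\text{if }\phi\in\cA\text{ and }s\ge-(\phi(x)+M)/2 .
\end{equation}
The exact and the predicted Taylor remainders of $F$ are
\begin{align}
B_\phi(w)&=F(\phi+w)-F(\phi)+(\rho[\phi],w)=\int_0^1(\rho[\phi]-\rho[\phi+tw],w)\,dt,\label{B}\\
R_\phi(w)&=\int_\Omega\int_0^{w(x)}\big(\rho[\phi](x)-r_\phi(x,s)\big)\,ds\,dx=\int_0^1(\rho[\phi]-r_\phi(tw),w)\,dt.\label{R}
\end{align}

We compare them by means of the classical $f$-sum rule, applied between two different Hamiltonians. For a single Hamiltonian, comparing a susceptibility with a fluctuation through this rule is an idea of Falk and Bruch \cite{FB}.

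Let $\phi$ and $w$ be bounded, and let $(\lambda_j',u_j')$ be the eigenpairs of $H_{\phi+w}$. Put $\rho=\rho[\phi]$, $\rho'=\rho[\phi+w]$ and
\[
\omega_{ij}=\lambda_j'-\lambda_i,\qquad q_{ij}=\int_0^1|f'(\lambda_i+t\omega_{ij})|\,dt>0 .
\]
Then $q_{ij}\omega_{ij}=f(\lambda_i)-f(\lambda_j')$. For a bounded function $\xi$, define
\[
\xi_{ij}=(\xi u_i,u_j'),\qquad I(\xi)=\int_\Omega(\rho-\rho')w\xi^2,\qquad S(\xi)=\sum_{i,j}q_{ij}\omega_{ij}^2\xi_{ij}^2\ge0 .
\]

\begin{lemma}\label{sumrule}
For Lipschitz functions $\xi$ and $\eta$, there hold
\begin{align}
\sum_j\omega_{ij}\xi_{ij}\eta_{ij}&=\int_\Omega(\nabla\xi\cdot\nabla\eta+w\xi\eta)u_i^2,\label{s1}\\
S(\xi)&=I(\xi)+\int_\Omega(\rho+\rho')|\nabla\xi|^2,\label{s2}\\
I(\xi)&\le\tfrac12S(\xi)+\tfrac12\sum_{i,j}q_{ij}(w\xi)_{ij}^2 .\label{s3}
\end{align}
\end{lemma}
\begin{proof}
The left-hand side of \eqref{s1} is the bilinear form of $H_\phi+w-\lambda_i$ evaluated at $(\xi u_i,\eta u_i)$. We use
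\[
\nabla(\xi u_i)\cdot\nabla(\eta u_i)=u_i^2\nabla\xi\cdot\nabla\eta+\nabla u_i\cdot\nabla(\xi\eta u_i)
\]
and test the equation for $u_i$ with $\xi\eta u_i$. This proves \eqref{s1}.

Exchanging the two Hamiltonians gives $\sum_i\omega_{ij}\xi_{ij}^2=\int_\Omega(w\xi^2-|\nabla\xi|^2)(u_j')^2$. Sum \eqref{s1} with $\eta=\xi$ against $f(\lambda_i)$, sum the last identity against $f(\lambda_j')$, and subtract. The result is \eqref{s2}. The double sums converge absolutely, because $\sum_j|\omega_{ij}|\xi_{ij}^2=O(1+|\lambda_i|)$, and likewise with $i$ and $j$ exchanged.

Finally, Parseval's identity gives $I(\xi)=\sum_{i,j}q_{ij}\omega_{ij}\xi_{ij}(w\xi)_{ij}$, and Young's inequality yields \eqref{s3}.
\end{proof}

The next theorem is the main estimate of the paper. Its error term involves only the gradient of $w$, and $w$ need not be small compared with $T$.

\begin{theorem}\label{compare}
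There is an absolute constant $C_*\ge1$ such that the following holds with $K=C_*PT^{-2}$. Let $\phi\in\cA$, let $Y=\phi+M$, and let $w$ be Lipschitz. Then
\begin{align}
B_\phi(w)&\le\tfrac14R_\phi(4w)+\tfrac K2\|\nabla w\|_0^2&&\text{if }w\ge-Y/8,\label{up}\\
B_\phi(w)&\ge4R_\phi(w/4)-\tfrac K2\|\nabla w\|_0^2&&\text{if }w\ge-Y.\label{low}
\end{align}
\end{theorem}
\begin{proof}
In this proof, $C$ denotes absolute constants, $r=r_\phi$ and $E=PT^{-2}\|\nabla w\|_0^2$. In both cases $\rho,\rho'\le P$ by Lemma \ref{heat}. It suffices to prove, under the respective assumptions,
\begin{equation}\label{goal}
(\rho-\rho',w)\le(\rho-r(4w),w)+CE,\qquad(\rho-\rho',w)\ge(\rho-r(w/4),w)-CE .
\end{equation}
Indeed, we then replace $w$ by $tw$, divide by $t$, and integrate using \eqref{B} and \eqref{R}.

We localize according to the values of $w$. Put $t_0=T/12$ and $a_k=(3/2)^{k-2}t_0$ for $k\ge1$. Choose smooth functions on $\R$ with
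\[
\chi_0^2+\sum_{k\ge1}(\chi_{k,+}^2+\chi_{k,-}^2)=1 .
\]
Here $\chi_0$ is supported in $[-t_0,t_0]$ with $|\chi_0'|\le C/T$, and $\chi_{k,\pm}$ is supported in $\pm[a_k,2a_k]$ with $|\chi_{k,\pm}'|\le C/a_k$. We prove \eqref{goal} with each of the weights $\chi(w)^2$ inserted, and then add the results.

\emph{Step 1: large values of $w$.} For a constant $s$, apply \eqref{s2} with $(\phi+s,w-s)$ in place of $(\phi,w)$. Since $S\ge0$, we obtain
\begin{equation}\label{mono}
\int_\Omega(r(s)-\rho')(w-s)\xi^2\ge-\int_\Omega(r(s)+\rho')|\nabla\xi|^2 .
\end{equation}
Let $\chi=\chi_{k,\pm}(w)$ and $a=a_k$.

For the upper bound, take $s=\pm3a$ and $\xi=\chi\sqrt{w/(s-w)}$, extended by zero. Then $|\nabla\xi|\le C|\nabla w|/a$. On the support of $\chi$, the number $s$ lies between $0$ and $4w$. There we have $r(s)\le P$ by \eqref{rbound}, and $(\rho-r(s))w\le(\rho-r(4w))w$ by monotonicity. Thus \eqref{mono} gives
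\[
I(\chi)\le\int_\Omega(\rho-r(4w))w\chi^2+CPa^{-2}\|\nabla w\|_0^2 .
\]
For the lower bound, take $s=\pm a/2$ and $\xi=\chi\sqrt{w/(w-s)}$. On the support of $\chi$, the number $s$ lies between $w/4$ and $w/2$, so \eqref{rbound} applies when $w\ge-Y$. In the same way,
\[
I(\chi)\ge\int_\Omega(\rho-r(w/4))w\chi^2-CPa^{-2}\|\nabla w\|_0^2 .
\]
Since $\sum_ka_k^{-2}\le CT^{-2}$, these errors add up to at most $CE$.

\emph{Step 2: preparations for small values of $w$.} Put $\xi=\chi_0(w)$ and $\eta=w\xi$, so that $T|\nabla\xi|+|\nabla\eta|\le C|\nabla w|$. Define
\[
p_i=|f'(\lambda_i)|,\qquad D=\sum_ip_iu_i^2\le P/T,\qquad A=\int_\Omega D\eta^2=\sum_{i,j}p_i\eta_{ij}^2 .
\]
By \eqref{s2},
\begin{equation}\label{SI}
I(\xi)\le S(\xi)\le I(\xi)+CE .
\end{equation}
The function $\zeta=\xi\sqrt{2t_0^2-w^2}$, extended by zero, satisfies $|\nabla\zeta|\le C|\nabla w|$. Hence \eqref{s2} gives $2t_0^2I(\xi)-I(\eta)=I(\zeta)\ge-CT^2E$. Applying \eqref{s2} also to $\eta$, we find
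\begin{equation}\label{Seta}
T^{-2}S(\eta)\le\tfrac1{72}S(\xi)+CE .
\end{equation}

Omit the indices and put $x=|\omega|/T$. From $|f''|\le|f'|/T$ we get
\begin{equation}\label{pq}
\frac p{1+x}\le p\,\frac{1-e^{-x}}x\le q\le p\,\frac{e^x-1}x\le pe^x .
\end{equation}
Distinguishing $x\le1$ from $x>1$, we deduce
\begin{equation}\label{pq2}
q\le2p+qx^2,\qquad p^2/q\le p(1+x)\le2p+4qx^2 .
\end{equation}

\emph{Step 3: small values of $w$.} By \eqref{s3} and \eqref{pq2},
\[
I(\xi)\le\tfrac12S(\xi)+A+\tfrac12T^{-2}S(\eta).
\]
With \eqref{SI} and \eqref{Seta}, this gives $S(\xi)\le3A+CE$.

In the other direction, sum \eqref{s1} against $p_i$, and note that $\int_\Omega D|\nabla\xi||\nabla\eta|\le CE$. Young's inequality and \eqref{pq2} yield
\[
A-CE\le\sum_{i,j}p_i\omega_{ij}\xi_{ij}\eta_{ij}\le S(\xi)+\sum_{i,j}\frac{p_i^2}{4q_{ij}}\eta_{ij}^2\le S(\xi)+\tfrac12A+T^{-2}S(\eta).
\]
With \eqref{Seta}, this gives $A\le3S(\xi)+CE$. In view of \eqref{SI}, we have shown that
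\[
\tfrac13A-CE\le I(\xi)\le3A+CE .
\]

The bounds \eqref{pq} hold for every difference quotient of $f$ at $\lambda_i$. Where $|w|\le T/12$, they imply
\[
(\rho-r(4w))w\ge\frac{4Dw^2}{1+1/3}=3Dw^2,\qquad(\rho-r(w/4))w\le\tfrac14e^{1/48}Dw^2\le\tfrac13Dw^2 .
\]
This proves \eqref{goal} with the weight $\xi^2$. Adding the estimates of Step 1 finishes the proof.
\end{proof}

\section{Mixing method based on the local predictor}
From now on, $K$ is the constant of Theorem \ref{compare}. Thus $1\le K\lesssim T^{-2}$.

\subsection{One step of the mixing method}
We formulate the step with a parameter $\tau\in(0,1]$ and two auxiliary potentials $\bar\phi,\bar z\in\cA$. They are needed only in Section 5. For $\tau=1$, the auxiliary potentials drop out.

\begin{algorithm}\label{step}
One step of the mixing method
\begin{enumerate}
\item Given $z\in\cA$ and $\theta\in(0,1]$, set $\phi=(1-\tau)\bar\phi+\tau z$. Solve the linear eigenvalue problem for $H_\phi$ and form the predictor $r_\phi$.
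\item Put $o=-(z+M)/8$. Find $\delta\in H^1(\Omega)$ with $\delta\ge o$ such that, for all $v\in H^1(\Omega)$ with $v\ge o$,
\begin{equation}\label{vi}
(\nabla\delta,\nabla(v-\delta))\ge\theta\big(\tau r_\phi(4\tau\delta)+(1-\tau)n[\bar z]-n[z],\,v-\delta\big).
\end{equation}
\item Set $z^+=z+\delta$.
\end{enumerate}
We abbreviate these steps as $z^+=\mathit{Mixing\_Step}(z,\theta;\tau,\bar\phi,\bar z)$.
\end{algorithm}

For $\tau=1$, wherever the constraint is inactive, the step reads
\[
n[z^+]=(1-\theta)\,n[z]+\theta\,r_z\big(4(z^+-z)\big).
\]
This is linear density mixing, with the output density replaced by an implicit prediction. The constraint is a fraction-to-the-boundary rule, as used in interior point methods.

We show that the step contracts the error of the functional
\begin{equation}\label{G}
G(z)=\tau Q(z)+\tfrac{1-\tau}2\|\nabla(z-\bar z)\|_0^2+F((1-\tau)\bar\phi+\tau z),
\end{equation}
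which equals $\Psi$ when $\tau=1$.

\begin{theorem}\label{onestep}
Algorithm \ref{step} is well defined, and $z^+\in\cA$. If $\theta\le(1+K\tau^2)^{-1}$, then for every Lipschitz function $\hat z\ge-M$,
\begin{equation}\label{contract}
G(z^+)-G(\hat z)\le\Big(1-\frac\theta{17}\Big)\big(G(z)-G(\hat z)\big).
\end{equation}
\end{theorem}
\begin{proof}
By convexity, $\phi\in\cA$. Moreover, $Y:=\phi+M\ge\tau(z+M)$. Every $v\ge o$ therefore satisfies $\tau v\ge-Y/8$, and $0\le r_\phi(4\tau v)\le P$ by \eqref{rbound}. Define
\[
l(v)=(n[z]-(1-\tau)n[\bar z]-\tau\rho[\phi],v),\qquad
J(v)=l(v)+\tfrac14R_\phi(4\tau v)+\tfrac1{2\theta}\|\nabla v\|_0^2 .
\]
Then \eqref{vi} is the optimality condition for the continuous, strictly convex functional $J$ on $\{v\ge o\}$. Since $\int_\Omega\int_0^\infty r_\phi\,ds\,dx=F(\phi)$, we have
\[
J(v)\ge(n[z]-(1-\tau)n[\bar z],v)-\tfrac14F(\phi)+\tfrac1{2\theta}\|\nabla v\|_0^2 .
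\]
The function $n[z]-(1-\tau)n[\bar z]$ has integral $\tau N>0$, and the constraint bounds the mean of $v$ from below. Hence $J$ is coercive and has a unique minimizer $\delta$.

Both $\Delta o$ and the source term in \eqref{vi} are bounded. By the regularity theory of the obstacle problem \cite[Chapter IV]{KS}, $\delta\in W^{2,p}(\Omega)$ for all $p<\infty$. The equation holds on $\{\delta>o\}$, and $\Delta\delta=\Delta o$ almost everywhere on $\{\delta=o\}$. Thus
\[
n[z^+]=\begin{cases}(1-\theta)n[z]+\theta\big(\tau r_\phi(4\tau\delta)+(1-\tau)n[\bar z]\big)&\text{on }\{\delta>o\},\\[2pt]
\frac78n[z]+\frac18m&\text{on }\{\delta=o\}.\end{cases}
\]
Both expressions lie in $[0,P]$, and $z^++M\ge\frac78(z+M)\ge0$. So $z^+\in\cA$.

Expanding \eqref{G} gives
\begin{equation}\label{expand}
G(z+v)-G(z)=l(v)+\tfrac12\|\nabla v\|_0^2+B_\phi(\tau v).
\end{equation}
From \eqref{up} and $1+K\tau^2\le1/\theta$, we obtain $G(z^+)-G(z)\le J(\delta)$.

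Put $e=\hat z-z\ge-(z+M)$ and $\vartheta=\theta/17$. Then $\vartheta e\ge o$ and $16\vartheta\tau e\ge-Y$. We apply \eqref{low} to $w=16\vartheta\tau e$. Since $B_\phi$ is convex, $B_\phi(0)=0$ and $16\vartheta\le1$, this gives
\[
\tfrac14R_\phi(4\vartheta\tau e)\le\tfrac1{16}B_\phi(16\vartheta\tau e)+8K\tau^2\vartheta^2\|\nabla e\|_0^2\le\vartheta B_\phi(\tau e)+\frac{8\vartheta^2}\theta\|\nabla e\|_0^2 .
\]
Consequently, by \eqref{expand},
\[
J(\delta)\le J(\vartheta e)\le\vartheta\Big(l(e)+B_\phi(\tau e)+\frac{17\vartheta}{2\theta}\|\nabla e\|_0^2\Big)=\vartheta\big(G(\hat z)-G(z)\big).
\]
This proves \eqref{contract}.
\end{proof}

\subsection{Global convergence of the mixing method}
\begin{algorithm}\label{basic}
Mixing method
\begin{enumerate}
\item Choose $\phi^0\in\cA$ and $\theta\in(0,1]$.
\item For $k=0,1,\dots$, set $\phi^{k+1}=\mathit{Mixing\_Step}(\phi^k,\theta;1,\phi^k,\phi^k)$.
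\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Let $\theta\le(1+K)^{-1}$. For every $\phi^0\in\cA$, the iterates of Algorithm \ref{basic} satisfy
\[
\Err(\phi^{k+1})\le\Big(1-\frac\theta{17}\Big)\Err(\phi^k),\qquad
\|\rho[\phi^k]-n[\phi^k]\|_{-1}^2\le\frac{4P}T\Err(\phi^k).
\]
For $\theta=(1+K)^{-1}$, the contraction factor is at most $1-cT^2$, where $c>0$ depends only on $Z$.
\end{theorem}
\begin{proof}
The first estimate is Theorem \ref{onestep} with $\tau=1$ and $\hat z=\phi^*$.

For the residual, let $\phi\in\cA$ and $|w|\le1$. Take $\xi=1$ in \eqref{s2} and \eqref{s3}. Since $q_{ij}\le(f(\lambda_i)+f(\lambda_j'))/T$, Lemma \ref{heat} gives
\[
(\rho-\rho',w)\le\sum_{i,j}q_{ij}w_{ij}^2\le2PT^{-1}\|w\|_0^2 .
\]
By \eqref{B}, it follows that $B_\phi(w)\le PT^{-1}\|w\|_0^2$. Now put $g=\rho[\phi]-n[\phi]$ and $w=\frac T{2P}(1-\Delta)^{-1}g$. Since $|g|\le P$, the maximum principle gives $|w|\le1$. Therefore
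\[
-\Err(\phi)\le\Psi(\phi+w)-\Psi(\phi)\le-(g,w)+\frac PT\|w\|_1^2=-\frac T{4P}\|g\|_{-1}^2 .\qedhere
\]
\end{proof}

\section{Accelerated mixing method}
We now combine Algorithm \ref{step} with an outer iteration of the contracting proximal type of Doikov and Nesterov \cite{DN}. This form of acceleration uses only convex combinations, so the iterates remain in $\cA$.

\subsection{Convergence of the accelerated method}
\begin{algorithm}\label{fast}
Accelerated mixing method
\begin{enumerate}
\item Choose $\phi^0=z^0\in\cA$. Set $\tau=K^{-1/2}$ and $\nu=\lceil34\log(48K)\rceil$.
\item For $k=0,1,\dots$:
\begin{enumerate}
\item start from $z=\phi^k$, and repeat $z\leftarrow\mathit{Mixing\_Step}(z,\frac12;\tau,\phi^k,z^k)$ exactly $\nu$ times;
\item set $z^{k+1}=z$ and $\phi^{k+1}=(1-\tau)\phi^k+\tau z^{k+1}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{accel}
For every $\phi^0\in\cA$, the iterates of Algorithm \ref{fast} belong to $\cA$ and satisfy
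\[
\Err(\phi^k)\le2\Big(1-\frac1{2\sqrt K}\Big)^k\Err(\phi^0).
\]
\end{theorem}
\begin{proof}
The iterates lie in $\cA$ by Theorem \ref{onestep} and the convexity of $\cA$. Put
\[
W_k=\Err(\phi^k)+\tfrac12\|\nabla(z^k-\phi^*)\|_0^2 .
\]
By \eqref{err}, $W_0\le2\Err(\phi^0)$. Let $G$ be given by \eqref{G} with $(\bar\phi,\bar z)=(\phi^k,z^k)$, and set $\widehat G=G+(1-\tau)Q(\phi^k)-\Psi(\phi^*)$. The convexity of $Q$, the convexity of $F$, and \eqref{err} give, respectively,
\begin{equation}\label{three}
\widehat G(z)\ge\Err((1-\tau)\phi^k+\tau z)\ge0,\qquad\widehat G(\phi^*)\le(1-\tau)W_k,\qquad\widehat G(\phi^k)\le3W_k .
\end{equation}

Let $G_*\ge0$ be the infimum of $\widehat G$ over all Lipschitz functions $\hat z\ge-M$. Since $K\tau^2=1$, Theorem \ref{onestep} applies with $\theta=1/2$, and
\begin{equation}\label{inner}
\widehat G(z^{k+1})-G_*\le3(33/34)^\nu W_k\le\tau^2W_k/16 .
\end{equation}
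The functional $\widehat G-\frac12\|\nabla\cdot\|_0^2$ is convex. With $s=\tau/4$, we therefore have
\[
G_*\le(1-s)\widehat G(z^{k+1})+s\widehat G(\phi^*)-\tfrac12s(1-s)\|\nabla(z^{k+1}-\phi^*)\|_0^2 .
\]
Divide by $s$, and use \eqref{three} and \eqref{inner}. We obtain
\[
(1-s)W_{k+1}\le\widehat G(z^{k+1})+\frac{1-s}2\|\nabla(z^{k+1}-\phi^*)\|_0^2\le(1-\tau)W_k+\frac\tau4W_k .
\]
Since $1-3\tau/4\le(1-\tau/4)(1-\tau/2)$, it follows that $W_{k+1}\le(1-\tau/2)W_k$.
\end{proof}

\subsection{Work estimate of Algorithm \ref{fast}}
We measure the work by the number of calls of Algorithm \ref{step}, which is the number of linear eigenvalue problems solved.

To include zero temperature, consider density matrices $0\le\gamma\le1$ with trace $N$, finite kinetic energy and density $\rho_\gamma$. Let $-\Delta\phi_\gamma=\rho_\gamma-m$. The ground state energy is
\[
E_0=\inf_\gamma\mathcal E(\gamma),\qquad\mathcal E(\gamma)=\Tr((-\Delta+V)\gamma)+\tfrac12\|\nabla\phi_\gamma\|_0^2 .
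\]

\begin{theorem}\label{work}
Let $0<\varepsilon\le1$. The constants in the following bounds depend only on $Z$.
\begin{enumerate}
\item For $0<T\le1$ and $\phi^0\in\cA$, Algorithm \ref{fast} reaches $\Err(\phi^k)\le\varepsilon\Err(\phi^0)$ with work $O(T^{-1}\log(2/T)\log(2/\varepsilon))$.
\item Put $\ell=\log(e+|\Omega|/N)$. Run Algorithm \ref{fast} with $T=\varepsilon/(4\ell+4P)$ from the constant $\phi^0=\ell/\sigma$. With work $O(\ell\varepsilon^{-1}\log^2(2\ell/\varepsilon))$, it produces a potential $\phi$ such that
\[
E_0-\varepsilon N\le-\Psi(\phi)\le E_0 ,
\]
and $\frac12\|\nabla(\phi-\phi_\gamma)\|_0^2\le\varepsilon N$ for every minimizer $\gamma$ of $\mathcal E$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{accel} and $K\lesssim T^{-2}$.

For the second claim, integration by parts gives
\begin{equation}\label{dual}
\mathcal E(\gamma)+\Psi(\phi)=\Tr(H_\phi\gamma)+F(\phi)+\tfrac12\|\nabla(\phi-\phi_\gamma)\|_0^2\ge\tfrac12\|\nabla(\phi-\phi_\gamma)\|_0^2 .
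\end{equation}
The inequality holds because $\Tr(H_\phi\gamma)\ge\sum_i\min(\lambda_i,0)\ge-F(\phi)$.

Let $\gamma^*=f(H_{\phi^*})$, and let $\mathcal S=\Tr s(\gamma^*)$ be its entropy, where $s(p)=-p\log p-(1-p)\log(1-p)$. Then $\Tr(H_{\phi^*}\gamma^*)+F(\phi^*)=T\mathcal S$. The identity in \eqref{dual} at $(\gamma^*,\phi^*)$ gives $E_0+\Psi(\phi^*)\le T\mathcal S$. Hence
\begin{equation}\label{zero}
0\le E_0+\Psi(\phi)\le\Err(\phi)+T\mathcal S .
\end{equation}

We apply the inequality $s(p)\le pt+e^{-t}$ with $t=\sigma\lambda_i+\ell$ to the eigenvalues of $H_{\phi^*}$. By Lemma \ref{heat} and $\sigma T\le1/2$,
\[
\mathcal S\le\sigma\Tr(H_{\phi^*}\gamma^*)+\ell N+e^{-\ell}P|\Omega|\le\tfrac12\mathcal S+(\ell+P)N .
\]
Our choice of $T$ therefore gives $T\mathcal S\le\varepsilon N/2$.

It remains to bound the initial error. Integrating $f(t)\le e^{-\sigma t}$ and using Lemma \ref{heat} for the potential $0$, we get $F(\phi^0)\le\sigma^{-1}e^{-\ell}P|\Omega|\lesssim N$. Also $Q(\phi^0)=\ell N/\sigma$, and $\Psi(\phi^*)\ge-MN$ by Lemma \ref{lower}. Thus $\Err(\phi^0)\lesssim\ell N$. By the first claim, $\Err(\phi)\le\varepsilon N/2$ is reached with the stated work. The conclusions follow from \eqref{dual} and \eqref{zero}.
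\end{proof}

\section{An example for the sharpness of the rate}
Let $X=F''(\phi^*)$, which is a bounded operator on $L^2(\Omega)$. Let $D=\sum_i|f'(\lambda_i)|u_i^2$ be the local density of states of $H_{\phi^*}$. Since $\phi^*>-M$, we may let $w$ tend to zero in Theorem \ref{compare} along any Lipschitz direction. This gives, in the sense of quadratic forms,
\[
-\Delta+X\ \le\ -(1+K)\Delta+4D\ \le\ 17(1+K)(-\Delta+X).
\]
The middle operator is a preconditioner of the kind proposed in \cite{HL}. It thus achieves the condition number $O(T^{-2})$ for every system satisfying our assumptions.

The constraint in Algorithm \ref{step} is inactive at $\phi^*$. The linearized error propagation of Algorithm \ref{basic} is therefore given by the operator
\[
\mathcal M_\theta=1-(-\theta^{-1}\Delta+4D)^{-1}(-\Delta+X)\quad\text{on }H^1(\Omega).
\]
A harmonic trap with closed shells shows that no choice of $\theta$ improves the exponent in Theorem \ref{main}.

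\begin{theorem}\label{sharp}
There are constants $Z$ and $C$ with the following property. For every sufficiently small $T$, there is a system satisfying the assumptions of Section 2 for which $\mathcal M_\theta$ has spectral radius at least $1-CT^2$ for all $\theta\in(0,1]$.
\end{theorem}
\begin{proof}
Fix a smooth function $U$ on $(\R/10\mathbb Z)^3$ with $U(y)=|y|^2$ for $|y|\le2$ and $U\ge4$ elsewhere. Let $h=aT$, where the constant $a\ge1$ is chosen below. Let $\mu\in[1,1+2h]$ be an even multiple of $h$. Take
\[
L=10/h,\qquad V(x)=U(hx)-\mu,\qquad m=\rho[0].
\]
Then $\phi^*=0$. For small $T$, the potential $V$ is bounded by an absolute constant. So is $m$, by $f(t)\le e^{-t}$ and the Feynman--Kac formula. This fixes $Z$.

In the variable $y=hx$, we have $H_0+\mu=-h^2\Delta_y+U$. We use the Agmon estimates \cite[Chapter 6]{DS}. The eigenfunctions of this operator with energy below $3$ have mass $O(h^\infty)$ outside $\{|y|<2\}$. Their eigenvalues agree up to $O(h^\infty)$ with the levels $(2j+3)h$ of the harmonic oscillator, which have multiplicity $(j+1)(j+2)/2$. For fixed $a$, the remaining states have exponentially small total occupation. Since $\mu$ lies midway between two levels, we obtain for small $T$
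\[
N\gtrsim h^{-3},\qquad\int_\Omega D\lesssim T^{-1}h^{-2}e^{-a},
\]
with constants independent of $a$.

Take $w=\partial_1V$. Translating $V$ does not change the spectrum, so $F(V(\cdot+te_1)-V)$ is constant in $t$. Differentiating twice gives
\[
(Xw,w)=\int_\Omega\rho[0]\,\partial_1^2V=2h^2N+O(h^\infty)\gtrsim h^{-1}.
\]
On the other hand, $\|\nabla w\|_0^2\lesssim h$. Since $|w|\lesssim h$, we also have $(Dw,w)\lesssim ae^{-a}h^{-1}$.

The operator $\mathcal M_\theta$ is self-adjoint for the inner product defined by $-\theta^{-1}\Delta+4D$. If its spectral radius exceeds $1$, there is nothing to prove. Otherwise
\[
(Xw,w)\le2\theta^{-1}\|\nabla w\|_0^2+8(Dw,w).
\]
For a sufficiently large constant $a$, this forces $\theta\le CT^2$. Finally, $\mathcal M_\theta-(1-\theta)$ is compact, so $1-\theta$ belongs to the spectrum of $\mathcal M_\theta$.
\end{proof}

\section{Concluding remarks}
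We have proved that mixing with a pointwise predictor removes charge sloshing in the periodic reduced Hartree--Fock model, for any arrangement of nuclei with locally bounded charge. At temperature $0<T\le1$, the number of linear eigenvalue problems per digit is independent of the system size. It is $O(T^{-2})$ for the basic method and $O(T^{-1}\log(2/T))$ for the accelerated one. At zero temperature, the number is nearly linear in the inverse accuracy per electron, up to logarithms of the volume per electron, and no gap is needed.

Several questions are not settled here. The constants have not been optimized, and we do not claim that the accelerated bound is optimal among all methods. The theorems use the mixing parameter, the factor $4$ in the predictor and the lower constraint on the correction, so they do not cover the unmodified iteration of \cite{TGPR}. Exchange-correlation terms, discretization errors and inexact multigrid solution of the subproblems also remain to be analyzed.

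\end{document}
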